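# Recovering Causal Graphs from Temporal Polynomial Dynamics with Hidden Nodes and Unobserved Random Coefficients

Claude

*Autonomous unpublished manuscript*

## Abstract

Temporal polynomial graph models describe the changing dependence of a multivariate time series by matrices $p_t(\mathbf A)$, where the graph $\mathbf A$ is fixed and the polynomial $p_t$ varies. Their theory concerns approximation, and leaves open whether the true dependence can be learned. This paper shows that it can, even when the polynomials are never observed, the graph is directed, the sensors are noisy, and arbitrarily many nodes are hidden. We assume stable linear Gaussian dynamics of known order, random coefficients with a bounded conditional density, and a non-degeneracy condition on the low powers of $\mathbf A$. For any fixed accuracy and a sufficiently large number $n$ of sensors, one trajectory of length $O(\log n)$ determines every entry of the observed block of $\mathbf A$, up to a common scale and diagonal shift. It also determines the observed block of $p_t(\mathbf A)$ at all but a small fraction of times. The order $\log n$ is optimal. If the coefficients repeat with a sufficiently long period, two sensors suffice. The proof rests on a rigidity property of polynomial multiplication. Its constants do not depend on the size of the network, but are not explicit.

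## 1 Introduction

Graph-based models of multivariate time series (MTS) learn a graph whose edges are meant to express how the variables influence each other. Liu et al. [11] observed that this influence changes over time, and introduced the temporal polynomial graph (TPG)

$$\mathbf W^{(t)}=p_t(\mathbf A)=\sum_{k=0}^K a_k^{(t)}\mathbf A^k .$$

They ask how large the gap is between the learned dependence and the actual one. Their theorem bounds the approximation error for a commuting family of symmetric matrices, with no data involved. They tie the coefficients to cyclic timestamps because they consider a separate estimate at each step impractical. They also name the lack of a causal interpretation as a limitation.

Two obstacles stand between approximation and recovery. 1) Sensors cover only part of a system. With constant coefficients and Gaussian noise, a hidden common cause can imitate a direct edge exactly (Section 5). 2) The coefficients are unobserved and may change at every step, so each $\mathbf W^{(t)}$ may act only once. Fitting $p_t$ seems to require the powers of $\mathbf A$, which involve the hidden nodes.

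We show that the variation behind the second obstacle removes the first. The coefficients can be decoded from sensor-averaged autocovariances before anything is known about the edges. Once decoded, they serve as a natural experiment, and a signed combination of covariances cancels the hidden common causes. We call the resulting estimator Blind Temporal Polynomial recovery (BTP). Under the stability, randomness and non-degeneracy assumptions of Section 3.1, our contributions are the following.

- We prove that BTP recovers the directed graph among the sensors, up to scale and diagonal shift, and most of the dynamic dependence matrices. For fixed accuracy and enough sensors, it needs $O(\log n)$ steps, whatever the number of hidden nodes.
- We deduce exact edge recovery on every sufficiently large set of sensors in every strongly connected network whose edge weights are positive and bounded below.
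- We show that recovery can fail with constant coefficients, and that order $\log n$ steps are necessary even when nothing is hidden.

## 2 Related Works

**Graph Recovery with Hidden Nodes.** For static, sparse and fully observed linear systems, Bento et al. [1] obtain logarithmic sample complexity. Jalali and Sanghavi [10] allow a few latent series that each affect many variables. Geiger et al. [7] identify the observed block of a vector autoregression with at most as many hidden as observed components. They need non-Gaussian noise, or else no feedback to the hidden nodes, in which case a finite ambiguity remains. Chen et al. [4] allow arbitrary hidden nodes in static symmetric systems with isotropic noise, using a signed combination of lagged covariances. Our second step follows that principle. Methods for general latent processes [12] return equivalence classes of graphs.

**Nonstationarity and Causality.** The idea that changing mechanisms act as interventions goes back at least to Hoover [8] and Tian and Pearl [18]. Rothenhäusler et al. [13] use labeled environments to handle hidden confounders. Closest in spirit is Huang et al. [9], where unobserved coefficient fluctuations identify a causal model. There all causal variables are measured, and each edge follows its own autoregression. When the modulating signal is observed, the problem becomes bilinear system identification [15].

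**Polynomial Graph Filters.** Segarra et al. [16] and Zhu et al. [19] infer an undirected graph from the outputs of unknown filters. They estimate its eigenvectors from a covariance and select the eigenvalues using structural priors. Shafipour et al. [17] treat directed graphs through filter identification, and Dong et al. [6] survey the area. We know of no earlier guarantee that combines a directed graph, an unbounded number of hidden nodes, and an unobserved filter that changes at every step.

## 3 The Framework of BTP

We first define the recovery task, then express the covariances as polynomials, and finally describe the estimator.

### 3.1 Problem Definition

Let $\mathcal P_k$ be the real polynomials in $x$ of degree at most $k$. For a polynomial $F$ in one or two variables, $|F|$ is the sum of the absolute values of its coefficients. An *affine map* is a polynomial of degree exactly one. For a matrix, $\|\cdot\|$ is the spectral norm, $\|\cdot\|_{\max}$ is the largest absolute entry, and the subscript $S$ selects the principal submatrix on $S$.

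The network has $N$ nodes, and $\mathbf A_{ij}$ is the weight of the edge $j\to i$. Sensors occupy a set $S$ of $n\ge2$ nodes. A *schedule* $p_0,\dots,p_{T_p-1}\in\mathcal P_K$, with $K\ge1$, is repeated $R\ge1$ times, giving $T=RT_p$ steps. The case $R=1$ assumes no periodicity, and $R>1$ corresponds to the cyclic timestamps of [11]. The data are generated by

$$\mathbf X_0=\xi_0,\qquad \mathbf X_{t+1}=p_t(\mathbf A)\mathbf X_t+\xi_{t+1},\qquad \mathbf Y_t=(\mathbf X_t)_S+\eta_t. \tag{1}$$

The noises $\xi_t\sim\mathcal N(0,\mathbf Q)$ and $\eta_t\sim\mathcal N(0,\Theta_t)$ are independent of each other, across time, and of the schedule. Only $\mathbf Y_0,\dots,\mathbf Y_T$ are observed. We make three assumptions, with positive constants $\rho<1$, $\kappa$ and $\gamma$.

**(A1) Stability.** $\|\mathbf A\|\le1$, and every $p_t$ lies in $\mathcal D=\{p\in\mathcal P_K:|p|\le\rho\}$. The matrix $\mathbf Q$ is diagonal, $\gamma\mathbf I\preceq\mathbf Q\preceq\mathbf I$, and $\Theta_t\preceq\mathbf I$.

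**(A2) Randomness.** For $t<T_p$, the coefficient vector of $p_t$ has conditional density at most $\kappa$ on $\mathbb R^{K+1}$, given $p_0,\dots,p_{t-1}$.

**(A3) Non-degeneracy.** For all $f\in\mathcal P_{2K}$,

$$\tfrac1n\operatorname{tr}\big(f(\mathbf A)\mathbf Qf(\mathbf A)^\top\big)_S\ge\gamma|f|^2 .$$

For example, any fixed schedule plus small independent uniform perturbations satisfies (A2). The estimator knows $K,\rho,\kappa,\gamma$. It does not know $N$, the noise covariances, or the law of the schedule. Positive constants $C,c$ depend only on $K,\rho,\kappa,\gamma$ unless a subscript indicates otherwise.

### 3.2 Represent the Covariance as a Bivariate Polynomial

For $F=\sum F_{kl}x^ky^l$, put

$$F[\mathbf A]=\sum F_{kl}\,\mathbf A^k\mathbf Q(\mathbf A^\top)^l,\qquad \mu(F)=\tfrac1n\operatorname{tr}F[\mathbf A]_S .$$

Then $\|F[\mathbf A]\|\le|F|$ and $|\mu(F)|\le|F|$. Assumption (A3) says that $\mu(f(x)f(y))\ge\gamma|f|^2$. Write $p_{[j,t)}=p_j\cdots p_{t-1}$, with the empty product equal to 1. For $d\le s<t\le T_p$, define

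$$c^d_{t,s}(p)=\sum_{j=s-d}^{s}p_{[j,t)}(x)\,p_{[j,s)}(y),\qquad \mathbf Z_{t,s}=\frac1R\sum_{r=0}^{R-1}\mathbf Y_{rT_p+t}\mathbf Y_{rT_p+s}^\top. \tag{2}$$

Given the schedule, the mean of $\mathbf Z_{t,s}$ is within $C\rho^d$ of $c^d_{t,s}(p)[\mathbf A]_S$ (Lemma 1).

For an affine map $\varphi$, the pairs $(\mathbf A,p_t)$ and $(\varphi(\mathbf A),p_t\circ\varphi^{-1})$ generate the same data. We fix this ambiguity, up to sign, with the *standardizer* of $\mu$:

$$\chi(x)=\frac{x-\beta}{\alpha},\qquad \beta=\frac{\mu(x)}{\mu(1)},\qquad \alpha=\mu\big((x-\beta)(y-\beta)\big)^{1/2}. \tag{3}$$

Here $\sqrt\gamma\le\alpha\le1$. We write $F\circ\varphi$ for $F(\varphi(x),\varphi(y))$.

### 3.3 Inference Pipeline

The estimator has parameters $\delta,d,H,L,h$, which the proofs choose independently of $N,n,T$. Cut the period into *segments* of length $H$, discarding any remainder. Cut each segment into *windows* of length $L$. Any quantity below that is undefined on the given data is set to zero.

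**Step 1: Decoding the coefficients.** Number the times of a segment $0,\dots,H-1$. Put $J=5(2K+1)$, take $d\ge J$, and let $m_0=d+J$. For $m\ge m_0$, define $\Psi_m:\mathcal P_{2K}\to\mathbb R^J$ and its conditioning $g_m$ by

$$(\Psi_mf)_s=\mu\big(f(x)\,c^d_{m,s}(p)\big)\quad(m-J\le s<m),\qquad g_m=\min_{|f|=1}\ \max_{s\le m-2}|(\Psi_mf)_s|. \tag{4}$$

Let $\mathcal D_\delta$ be the elements of $\mathcal D$ with coefficients in $\delta\mathbb Z$. A *candidate* is a pair $(\mu',p')$. Here $p'\in\mathcal D_\delta^H$, and $\mu'$ is a linear functional on polynomials of degree at most $K(d+J+2)$ in each variable, with values in $\delta\mathbb Z\cap[-1,1]$ on monomials. Equation 4 defines $\Psi'_m$ and $g'_m$ for a candidate. Among the candidates satisfying

$$\Big|\mu'(c^d_{t,s}(p'))-\tfrac1n\operatorname{tr}\mathbf Z_{t,s}\Big|\le(C_0+1)\delta\qquad(d\le s<t\le H,\ \ t-s\le J+2), \tag{5}$$

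select one that minimizes $\sum_{m=m_0}^{H-1}\log_+\frac1{g'_m+\delta}$. The constant $C_0$ comes from Lemma 1.

**Step 2: Canceling the hidden causes.** Let $\mathcal F=\operatorname{span}\{1,x,\dots,x^K,y,xy\}$. In window $b$, let $t$ range over all times except the first $h$. For $F\in\mathcal F$, let $\omega(F;p')$ be the vector of least Euclidean norm with $\sum_t\omega_t\,c^h_{t+1,t}(p')=F$. Set

$$\mathbf E_b(F)=\sum_t\omega_t(F;p')\,\mathbf Z_{t+1,t}. \tag{6}$$

**Step 3: Combining the windows.** Let $\chi_b$ be the standardizer of $F\mapsto\frac1n\operatorname{tr}\mathbf E_b(F)$, and put $\mathbf B_{b,k}=\mathbf E_b(\chi_b(x)^k)$ for $0\le k\le K$. Among all $(k,i,j)$ with $k$ odd, choose as *reference* the triple with the largest median over $b$ of $|(\mathbf B_{b,k})_{ij}|$. Let $\hat s_b\in\{\pm1\}$ be the sign of the reference entry in window $b$.

Let $\hat{\mathbf B}_k$ be the entrywise median of $\hat s_b^k\mathbf B_{b,k}$, and let $\hat{\mathbf Q}$ be the diagonal part of $\hat{\mathbf B}_0$. For $t$ in window $b$, expand $p'_t=\sum_ka'_{t,k}\chi_b^k$. The outputs are

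$$\hat{\mathbf A}=\hat{\mathbf B}_1\hat{\mathbf Q}^{-1},\qquad \hat{\mathbf W}^{(t)}=\sum_{k=0}^K\hat s_b^k\,a'_{t,k}\,\hat{\mathbf B}_k\hat{\mathbf Q}^{-1}. \tag{7}$$

For fixed parameters, the number of candidates is a constant. The pipeline therefore takes $O(n^2T)$ operations on real numbers.

## 4 Theoretical Properties of BTP

**BTP recovers the actual dependence.** The main result is as follows. All proofs are in the Appendix.

**Theorem 1.** *Fix $K,\rho,\kappa,\gamma$ and $\varepsilon\in(0,1)$. There are a constant $M$ and parameters for BTP with the following property. Suppose that model (1), on any number of nodes, satisfies (A1)–(A3), and that*

$$T_p\ge M,\qquad nR\ge M,\qquad T\ge M\log n .$$

*Then, with probability at least $1-\varepsilon$,*

$$\min_{s=\pm1}\Big\|\hat{\mathbf A}-s\,\frac{\mathbf A_S-\beta\mathbf I}{\alpha}\Big\|_{\max}\le\varepsilon, \tag{8}$$

*and $\|\hat{\mathbf W}^{(t)}-\mathbf W^{(t)}_S\|_{\max}\le\varepsilon$ for all but $\varepsilon T_p$ of the times $t<T_p$.*

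The entry $\mathbf W^{(t)}_{ij}$ is the change in $\mathbf X_{t+1}(i)$ per unit intervention on $\mathbf X_t(j)$ in (1). Thus the theorem recovers causal effects, and Equation 8 further separates the underlying edges from multi-hop effects. With $R=1$, it applies to an aperiodic trajectory once $n\ge M$. With large $R$, it applies to two sensors.

**Non-degeneracy is automatic for large connected networks.** For positive edge weights, we obtain exact recovery and a bound in the metric of [11].

**Corollary 1.** *Fix $K,\rho,\kappa,\gamma$ and $w,\varepsilon\in(0,1)$. There is a constant $M$ with the following property. Assume (A1) and (A2), with $R=1$. Let the graph of $\mathbf A$ be strongly connected, with all nonzero entries at least $w$. Let $S$ be any set of $n\ge M$ nodes, and let $T\ge M\log n$. Then, with probability at least $1-\varepsilon$, thresholding $\hat{\mathbf A}$ returns exactly the directed edges between distinct nodes of $S$. On the same event, after thresholding and rescaling each $\hat{\mathbf W}^{(t)}$,*

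$$\frac1T\sum_{t<T}\|\hat{\mathbf W}^{(t)}-\mathbf W^{(t)}_S\|_F^2\le\varepsilon n .$$

## 5 Ablation Analysis

We examine, theoretically, what happens when time variation or trajectory length is taken away.

**Proposition 1.**

*(a) Without dynamics. For the constant schedule $p_t(x)=x/2$, there are two models satisfying (A1) and (A3) with the same law of $(\mathbf Y_t)_{t\ge2}$. One has an edge between its two sensors and the other has none.*

*(b) Without enough steps. For large $n$, recovering the edges with probability $1/2$ throughout the class of Corollary 1, with $w=1/2$, requires $T\ge c\log n$. This holds even if the schedule is revealed and all nodes are observed without measurement noise.*

So unknown coefficients, hidden nodes and measurement noise together change the required length only by a constant factor.

## 6 Conclusion

Under stability, random coefficient variation and non-degeneracy, the TPG model is identifiable on the observed nodes as a causal model. The number of steps needed has the same order as in the fully observed problem.

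**Limitations and future works.** The constant $M$ comes from compactness arguments, and Step 1 is an exhaustive search, so BTP is not a practical algorithm. The guarantee is entrywise at fixed accuracy, and does not resolve edges whose weights vanish as $N$ grows. We assume linear dynamics, a known order, and variation in all $K+1$ coefficients that is independent of the noise. Polynomial dependence on $1/\varepsilon$ and state-dependent coefficients remain open.

## References

[1] Bento, J., Ibrahimi, M., and Montanari, A. Learning networks of stochastic differential equations. In *NIPS* (2010).

[2] Boucheron, S., Lugosi, G., and Massart, P. *Concentration Inequalities*. Oxford University Press, 2013.

[3] Carbery, A., and Wright, J. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Math. Res. Lett. 8* (2001).

[4] Chen, Y., Wang, Z., and Shen, X. An unbiased symmetric matrix estimator for topology inference under partial observability. *arXiv:2203.15500* (2022).

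[5] Cover, T., and Thomas, J. *Elements of Information Theory*, 2nd ed. Wiley, 2006.

[6] Dong, X., Wai, H.-T., Chen, S., Toni, L., and Thanou, D. From topology learning to graph generation: A unifying perspective. *arXiv:2609.02286* (2026).

[7] Geiger, P., Zhang, K., Gong, M., Janzing, D., and Schölkopf, B. Causal inference by identification of vector autoregressive processes with hidden components. In *ICML* (2015).

[8] Hoover, K. The logic of causal inference. *Economics and Philosophy 6* (1990).

[9] Huang, B., Zhang, K., Gong, M., and Glymour, C. Causal discovery and forecasting in nonstationary environments with state-space models. In *ICML* (2019).

[10] Jalali, A., and Sanghavi, S. Learning the dependence graph of time series with latent factors. In *ICML* (2012).

[11] Liu, Y., Liu, Q., Zhang, J.-W., Feng, H., Wang, Z., Zhou, Z., and Chen, W. Multivariate time-series forecasting with temporal polynomial graph neural networks. In *NeurIPS* (2022).

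[12] Malinsky, D., and Spirtes, P. Causal structure learning from multivariate time series in settings with unmeasured confounding. *PMLR 92* (2018).

[13] Rothenhäusler, D., Heinze, C., Peters, J., and Meinshausen, N. backShift: Learning causal cyclic graphs from unknown shift interventions. In *NIPS* (2015).

[14] Rudelson, M., and Vershynin, R. Hanson–Wright inequality and sub-gaussian concentration. *Electron. Commun. Probab. 18* (2013).

[15] Sattar, Y., Oymak, S., and Ozay, N. Finite sample identification of bilinear dynamical systems. In *CDC* (2022).

[16] Segarra, S., Marques, A., Mateos, G., and Ribeiro, A. Network topology inference from spectral templates. *IEEE Trans. Signal Inf. Process. Netw. 3* (2017).

[17] Shafipour, R., Buciulea, A., Segarra, S., Marques, A., and Mateos, G. Directed graph topology inference via graph filter identification. *arXiv:2606.27455* (2026).

[18] Tian, J., and Pearl, J. Causal discovery from changes. In *UAI* (2001).

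[19] Zhu, Y., Schaub, M., Jadbabaie, A., and Segarra, S. Network inference from consensus dynamics with unknown parameters. *arXiv:1908.01393* (2019).

## A Appendix

Throughout, $\mathbb R^J$ carries the maximum norm, also written $|\cdot|$. Operator and dual norms on polynomial spaces are those induced by $|\cdot|$.

### A.1 Probabilistic Tools

**Lemma 1.**

*(a) $\|\mathbb E[\mathbf Z_{t,s}\mid p]-c^d_{t,s}(p)[\mathbf A]_S\|\le C\rho^d$.*

*(b) For schedules in $\mathcal D$, $|c^d_{t,s}(p)|\le C$ and $|c^d_{t,s}(p)-c^d_{t,s}(p')|\le C\max_u|p_u-p'_u|$. Hence rounding $(\mu,p)$ toward zero gives a candidate with $|\mu'(c^d_{t,s}(p'))-\mu(c^d_{t,s}(p))|\le C_0\delta$ for the pairs in (5), and with $|g'_m-g_m|\le C_0\delta$.*

*(c) Let $\mathbf Y$ be the vector of all observations. Given the schedule, $\mathbf Y^\top\Omega\mathbf Y$ deviates from its mean by more than $u$ with probability at most $2\exp(-c\min\{u^2/\|\Omega\|_F^2,\ u/\|\Omega\|\})$, for any matrix $\Omega$.*

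**Proof.** We have $\mathbf X_t=\sum_{j\le t}p_{[j,t)}(\mathbf A)\xi_j$. For $s<t$, the measurement noise does not contribute to the covariance, so

$$\mathbb E[\mathbf Y_t\mathbf Y_s^\top\mid p]=\sum_{j\le s}\big(p_{[j,t)}(\mathbf A)\,\mathbf Q\,p_{[j,s)}(\mathbf A)^\top\big)_S .$$

The $j$-th term of (2) is a product of $k=t+s-2j$ elements of $\mathcal D$. It has norm at most $\rho^k$ and Lipschitz constant at most $k\rho^{k-1}$. Summing gives (a) and (b).

Given the schedule, $\mathbf Y$ is centered Gaussian with covariance of norm at most $(1-\rho)^{-2}+1$. Part (c) is then the Hanson–Wright inequality [2, 14]. ∎

**Lemma 2.** *Condition on $p_{<t}$. Let $\Delta$ be a polynomial of degree at most $D$ in the coefficients of $p_t,\dots,p_{t+k-1}$, where $t+k\le T_p$. Suppose some coefficient of $\Delta$ has magnitude at least $a>0$. Then*

$$\mathbb E\log_+(a/|\Delta|)\le C_{k,D},\qquad \mathbb E\Delta^2\ge c_{k,D}\,a^2 .$$

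**Proof.** The Carbery–Wright inequality [3] states that $\Pr(|\Delta|\le u\|\Delta\|_{L^2})\le CDu^{1/D}$ under the uniform measure on a convex body. On the cube $[-1,1]^{k(K+1)}$, equivalence of norms gives $\|\Delta\|_{L^2}\ge c_{k,D}\,a$. Our conditional law has density at most $\kappa^k$. Hence $\Pr(|\Delta|\le ua)\le C_{k,D}\,u^{1/D}$, which implies both claims. ∎

### A.2 Decoding the Coefficients

Work in one segment and abbreviate $c_{t,s}=c^d_{t,s}$. The map $\Psi_m$ depends on the schedule only through $p_{<m}$. Since $c_{m+1,s}=p_m(x)c_{m,s}$, we have

$$(\Psi_m1)_s=\mu(c_{m,s}),\qquad(\Psi_mp_m)_s=\mu(c_{m+1,s}),\qquad(\Psi_m(p_mp_{m+1}))_s=\mu(c_{m+2,s}). \tag{9}$$

For the same reason,

$$(\Psi_{m+1}f)_s=(\Psi_m(p_mf))_s\qquad(f\in\mathcal P_K,\ \ m+1-J\le s\le m-1). \tag{10}$$

These identities also hold for candidates, and $\|\Psi_m\|,\|\Psi'_m\|\le C$. Put $\lambda_m=\log_+(1/g_m)$.

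**Lemma 3.** *$\mathbb E\lambda_m\le C$, uniformly in $d\ge J$ and $m\ge m_0$.*

**Proof.** Let $\Delta$ be the determinant of the rows $s_i=m-5i+3$, $1\le i\le2K+1$, of $\Psi_m$ in the monomial basis. The entries are bounded, so $g_m\ge c|\Delta|$. Given $p_{<m-J}$, the determinant is a polynomial of bounded degree in $p_{m-J},\dots,p_{m-1}$. Its restriction $\Delta_0$ to $p_{m-J}=0$ depends on neither $d$ nor $p_{<m-J}$.

It suffices to show that $\Delta_0\not\equiv0$ for every functional $\mu$ with $|\mu(F)|\le|F|$ and with $\mu(f(x)f(y))\ge\gamma|f|^2$ on $\mathcal P_{2K}$. These functionals form a compact set under pointwise convergence. Some coefficient of $\Delta_0$, and hence of $\Delta$, then has magnitude at least $c$, and Lemma 2 applies.

For $u,v,q,\tilde q\in\mathcal P_K$, put

$$\Phi=q(x)\tilde q(x)\big(1+v(x)v(y)+(uv)(x)\,(uv)(y)\big).$$

We first show that every nonzero $f\in\mathcal P_{2K}$ has $\mu(f(x)\Phi)\ne0$ for some such $\Phi$. Suppose not, and subtract the value at $u=0$. Products of two elements of $\mathcal P_K$ contain an open subset of $\mathcal P_{2K}$, so

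$$\mu\big(f(x)r_0(x)r(x)r(y)\big)=0\qquad\text{for all }r_0,r\in\mathcal P_{2K}.$$

Taking $r_0=f$ and $r=1$ gives $\mu(f(x)^2)=0$. Taking $r_0=1$ and $r=1+zf$, the coefficient of the scalar $z$ gives $\mu(f(x)^2)+\mu(f(x)f(y))=0$. Thus $f=0$, a contradiction. By compactness there is $a>0$ such that each $f$ with $|f|=1$ has $|\mu(f\Phi)|\ge a$ for some $u,v,q,\tilde q$ of norm at most 1. For this choice, $|\Phi|\le3$.

Now set $(p_{m-5i},\dots,p_{m-5i+4})=(z,u_i,v_i,q_i,\tilde q_i)$, except that $p_{m-J}=0$. As $z\to0$, row $s_i$ divided by $z^{i-1}$ tends to the functional

$$\ell_i(f)=\mu\big(f(x)\pi_i(x)\Phi_i\big),\qquad \pi_i=\prod_{k<i}u_kv_kq_k\tilde q_k .$$

We make $\ell_1,\dots,\ell_{2K+1}$ independent by induction. Suppose $\ell_1,\dots,\ell_{i-1}$ are independent for some choice of the first $i-1$ blocks. Independence is the nonvanishing of a polynomial, so it holds for a dense set of choices. Take one so close to the all-ones choice that $|\pi_i-1|<a/3$.

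Choose a unit $f$ in the common kernel of $\ell_1,\dots,\ell_{i-1}$, and choose block $i$ with $|\mu(f\Phi_i)|\ge a$ and $|\Phi_i|\le 3$. Then $\ell_i(f)\ne0$, which completes the induction. Hence $\Delta_0\ne0$ for small $z\ne0$. ∎

Write $T_\varphi f=f\circ\varphi$.

**Lemma 4.** *For all $g,\zeta_1,v>0$ there is $\delta_1>0$ with the following property. Let $\Psi,\Psi':\mathcal P_{2K}\to\mathbb R^J$ be linear maps of norm at most $C$, with $|\Psi f|,|\Psi'f|\ge g|f|$ for all $f$ and $|\Psi1-\Psi'1|\le\delta_1$. Let $E$ be the set of pairs $(f_1,f_2)$ from the unit ball of $\mathcal P_K$ for which some $q_1,q_2$ in that ball satisfy*

$$|\Psi'f_1-\Psi q_1|\le\delta_1,\qquad|\Psi'(f_1f_2)-\Psi(q_1q_2)|\le\delta_1 .$$

*If $\operatorname{vol}E\ge v$, then $\|\Psi'-\Psi T_\varphi\|\le\zeta_1$ for some affine map $\varphi$.*

**Proof.** Otherwise take counterexamples with $\delta_1\to0$, and pass to a subsequence along which both maps converge. The pairs lying in infinitely many of the sets $E$ have volume at least $v$. By compactness of the unit ball, they satisfy the conditions with $\delta_1=0$ for the limiting maps. It therefore suffices to prove that $\Psi'=\Psi T_\varphi$ when $\delta_1=0$ and $\operatorname{vol}E>0$.

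A polynomial that vanishes on $E$ vanishes identically, so the products $f_1f_2$ with $(f_1,f_2)\in E$ span $\mathcal P_{2K}$. The range of $\Psi'$ thus lies in that of $\Psi$, and $\Psi'=\Psi U$ for an invertible $U$ with $U1=1$. On $E$ we have $Uf_1=q_1$ and $U(f_1f_2)=q_1q_2$. The first relation gives $U\mathcal P_K=\mathcal P_K$.

Where $\deg Uf_1=K$, the remainder of $U(f_1f_2)$ modulo $Uf_1$ is a rational function of $(f_1,f_2)$. It vanishes on a set of positive volume, and hence identically. Since $f_1f_2=f_2f_1$, the polynomial $Uf_2$ also divides $U(f_1f_2)$ when it has degree $K$. If $Uf_1$ and $Uf_2$ are coprime of degree $K$, then $U(f_1f_2)\in\mathcal P_{2K}$ is a scalar multiple of $Uf_1\cdot Uf_2$.

Fix $f_2$ with $\deg Uf_2=K$. The linear maps $f_1\mapsto U(f_1f_2)$ and $f_1\mapsto Uf_1\cdot Uf_2$ take proportional values on a dense set, and so everywhere. The second is injective, so the first is a constant multiple of it. Taking $f_1=1$ shows that the constant is 1. By continuity,

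$$U(f_1f_2)=Uf_1\cdot Uf_2\qquad\text{for all }f_1,f_2\in\mathcal P_K .$$

With $\varphi=Ux$, induction gives $Ux^k=\varphi^k$ for $k\le2K$. Finally, $\deg\varphi\le1$ because $\varphi^K\in\mathcal P_K$, and $\varphi$ is nonconstant because $U$ is injective. ∎

**Review.** Commutativity, which [11] uses for approximation, gives identifiability here. Lemma 4 concerns a candidate whose past can be continued in many ways. The decoder, however, sees the whole segment and could tailor a wrong past to the realized future. The next lemma excludes this by a first-moment count, in the style of random coding arguments [5]. The truth introduces $K+1$ random numbers per step and a candidate has only $K+1$ free numbers per step, so none are left for tailoring.

Put $C_1=C_0+2$. A candidate is *consistent up to $m$* if $|\mu'(c_{t,s}(p'))-\mu(c_{t,s}(p))|\le C_1\delta$ for all pairs in (5) with $t\le m$. It is *consistent* if this holds with $m=H$. Given $g$ and $\zeta_1$, a time $m\in[m_0,H-2]$ is *bad* for the candidate if $g_m,g'_m\ge g$ and $\|\Psi'_m-\Psi_mT_\varphi\|>\zeta_1$ for every affine $\varphi$. Both consistency up to $m$ and badness of $m$ depend only on $\mu'$, $p'_{<m}$ and $p_{<m}$.

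**Lemma 5.** *Fix $\Lambda,g,\zeta_1,\theta_1>0$. For all sufficiently small $\delta$ and every $d\ge J$, the following event has probability at most $C_{\delta,d}\,2^{-H}$: $\sum_{m=m_0}^{H-1}\lambda_m\le\Lambda H$, and some consistent candidate has at least $\theta_1H$ bad times.*

**Proof.** Fix a candidate and a time $m\in[m_0,H-1]$. By (9), consistency up to $m+1$ forces $|\Psi_mp_m-\Psi'_mp'_m|\le C_1\delta$. Given $p_{<m}$, this confines $p_m$ to a set of diameter at most $2C_1\delta e^{\lambda_m}$. We have $\#\mathcal D_\delta\le(3/\delta)^{K+1}$. By (A2), there is a constant $C_2\ge1$ such that the weight $w_m=e^{-(K+1)\lambda_m}/C_2$ satisfies

$$w_m\Pr(\text{consistent up to }m+1\mid p_{<m})\le\frac{\mathbf 1\{\text{consistent up to }m\}}{\#\mathcal D_\delta}. \tag{11}$$

Choose $v\in(0,1)$ with $2C_2e^{(K+1)\Lambda}v^{\theta_1/2}\le1/2$.

Suppose that $(\mu',p'_{<m})$ is consistent up to $m$ and that $m$ is bad. Call a pair $(p'_m,p'_{m+1})\in\mathcal D_\delta^2$ *viable* if some value of $(p_m,p_{m+1})\in\mathcal D^2$ makes the candidate consistent up to $m+2$. We claim that, for small $\delta$, at most a fraction $v$ of the pairs are viable.

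Indeed, by (9), the disjoint cubes of side $\delta$ centered at viable pairs lie in the set $E$ of Lemma 4, with tolerance $C\delta$. Also $\#\mathcal D_\delta\ge c\delta^{-K-1}$. A larger fraction would give $\operatorname{vol}E\ge cv$, and Lemma 4 would contradict the badness of $m$.

Let $I\subseteq[m_0,H-2]$ contain no two consecutive times. Define

$$V_m=\prod_{u=m_0}^{m-1}w_u\cdot\#\big\{(\mu',p'_{<m}):\text{consistent up to }m,\text{ and every }u\in I\text{ with }u<m\text{ is bad}\big\}.$$

Summing (11) over $p'_m$ gives $\mathbb E[V_{m+1}\mid p_{<m}]\le V_m$. For $m\in I$, applying (11) twice and summing over viable pairs gives $\mathbb E[V_{m+2}\mid p_{<m}]\le vV_m$. The number of initial choices $(\mu',p'_{<m_0})$ is a constant $C_{\delta,d}$. Hence $\mathbb EV_H\le C_{\delta,d}\,v^{\#I}$.

On the event in the statement, the bad times of one parity form such a set $I$ with $\#I\ge\theta_1H/2$. For this set, $V_H\ge(C_2e^{(K+1)\Lambda})^{-H}$. Markov's inequality and a union bound over at most $2^H$ sets bound the probability by

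$$C_{\delta,d}\big(2C_2e^{(K+1)\Lambda}v^{\theta_1/2}\big)^H\le C_{\delta,d}\,2^{-H}. \qquad∎$$

Call a window *$(G,\zeta)$-decoded* if there is an affine map $\varphi$ with $|\varphi|,|\varphi^{-1}|\le G$ such that the output of Step 1 satisfies $|p'_t\circ\varphi-p_t|\le\zeta$ throughout the window.

**Theorem 2.** *Assume (A1)–(A3). For each $\theta\in(0,1)$ there is $G$ with the following property. For all $L$ and $\zeta>0$ there are $\delta$, $d$ and a multiple $H$ of $L$ such that, once $nR$ exceeds a constant, the expected fraction of windows in a segment that are not $(G,\zeta)$-decoded is at most $6\theta$. All these choices are uniform over the models satisfying the assumptions.*

**Proof.** By Lemma 3, $\sum\lambda_m\le CH/\theta$ except with probability $\theta$. Suppose this holds. Suppose also that the input is *accurate*, meaning that $|\frac1n\operatorname{tr}\mathbf Z_{t,s}-\mu(c_{t,s}(p))|\le\delta$ for all pairs in (5). Then the rounded truth is feasible, and the output is consistent.

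Put $\lambda'_m=\log_+\frac1{g'_m+\delta}$. For the rounded truth, $g_m\le(C_0+1)(g'_m+\delta)$, so $\lambda'_m\le\lambda_m+C$. The output minimizes $\sum\lambda'_m$. It therefore satisfies

$$\sum_{m=m_0}^{H-1}(\lambda_m+\lambda'_m)\le\Lambda H,\qquad\Lambda=C/\theta. \tag{12}$$

We now choose the parameters. Set $g_*=\frac12e^{-\Lambda/\theta}$, $g=\frac12e^{-\Lambda L/\theta}$ and $\theta_1=\theta/L$. Take $\zeta_1\le g/2$ small, as specified at the end of the proof. Take $\delta\le\zeta_1$ small enough for Lemma 5. Take $d\ge J$ so that the bias in Lemma 1(a) is at most $\delta/2$.

Take $H$ so large that the probability in Lemma 5 is at most $\theta$, and that all but a fraction $\theta$ of the windows lie in $[m_0,H-2]$. By Lemma 1(c), the input is accurate except with probability $CH\exp(-c\delta^2nR)$. This is at most $\theta$ for large $nR$.

Outside an event of probability $3\theta$, all but a fraction $3\theta$ of the windows now satisfy three conditions. They lie in $[m_0,H-2]$, they contain no bad time, and the average of $\lambda_m+\lambda'_m$ over them is at most $\Lambda/\theta$. We show that every such window is decoded.

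At each time $m$ of the window, $g_m,g'_m\ge g$. So there is an affine $\varphi_m$ with $\|\Psi'_m-\Psi_mT_{\varphi_m}\|\le\zeta_1$. Applying this bound to $x$ and to $\varphi_m^{-1}$ gives

$$|\varphi_m|\le C/g_m,\qquad|\varphi_m^{-1}|\le C/g'_m. \tag{13}$$

Write $\approx$ for equality up to $C_g\zeta_1$. Consistency and (9) give $\Psi_mp_m\approx\Psi'_mp'_m\approx\Psi_m(p'_m\circ\varphi_m)$. Hence $p'_m\circ\varphi_m\approx p_m$.

If $m+1$ also lies in the window, then (10) gives, on the rows $m+1-J\le s\le m-1$,

$$\Psi_{m+1}\varphi_{m+1}\approx\Psi'_{m+1}x=\Psi'_m(p'_mx)\approx\Psi_m\big((p'_m\circ\varphi_m)\,\varphi_m\big)\approx\Psi_m(p_m\varphi_m)=\Psi_{m+1}\varphi_m .$$

These are exactly the rows that define $g_{m+1}$, so $\varphi_{m+1}\approx\varphi_m$.

At some time $m_*$ of the window, $\lambda_{m_*}+\lambda'_{m_*}\le\Lambda/\theta$, so $g_{m_*},g'_{m_*}\ge g_*$. Take $\varphi=\varphi_{m_*}$. By (13), we may take $G=C/g_*$, which depends on neither $L$ nor $\zeta$. Throughout the window, $|p'_t\circ\varphi-p_t|\le C_gL\zeta_1$. This is at most $\zeta$ for a suitable $\zeta_1$. ∎

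### A.3 Canceling the Hidden Causes

Fix $h\ge2$ and write $c_t=c^h_{t+1,t}$, a function of $p_{t-h},\dots,p_t$. Let $\mathcal V_h$ be the span of its values as these polynomials range over $\mathcal P_K$. Since $c_t(p\circ\varphi)=c_t(p)\circ\varphi$, the space $\mathcal V_h$ is invariant under affine substitution. So is $\mathcal F$.

Setting $p_{t-2}=0$ gives

$$c_t=p_t(x)\big(1+p_{t-1}(x)p_{t-1}(y)\big). \tag{14}$$

In this expression, $a^{(t)}_k$ multiplies $x^k$, the monomial $a_0^{(t)}a_0^{(t-1)}a_1^{(t-1)}$ multiplies $x+y$, and $a_0^{(t)}(a_1^{(t-1)})^2$ multiplies $xy$. Hence $\mathcal F\subseteq\mathcal V_h$.

**Lemma 6.** *There are $c_0>0$, independent of $h$, and $c_h>0$ with the following property. Call a window regular if every linear functional $\ell$ on $\mathcal V_h$ satisfies*

$$\frac1L\sum_t\ell(c_t(p))^2\ge\max\big\{c_0\|\ell|_{\mathcal F}\|^2,\ c_h\|\ell\|^2\big\}. \tag{15}$$

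*For $L\ge2h$, each window is regular with probability at least $1-C_h/L$. On a regular window, every $F\in\mathcal F$ satisfies*

$$\|\omega(F;p)\|_1\le C|F|,\qquad\|\omega(F;p)\|_\infty\le C_h|F|/L. \tag{16}$$

**Proof.** Given $p_{<t-2}$, the quantity $\ell(c_t)$ is a polynomial of degree at most 5 in $p_{t-2},p_{t-1},p_t$. By (14), its coefficients include $\ell(x^k)$, $\ell(x+y)$ and $\ell(xy)$. Lemma 2 gives

$$\mathbb E[\ell(c_t)^2\mid p_{<t-2}]\ge c\|\ell|_{\mathcal F}\|^2,$$

and the same bound follows given $p_{<t-h}$.

As a polynomial in $p_{t-h},\dots,p_t$, the quantity $\ell(c_t)$ is nonzero for every $\ell\ne0$, by the definition of $\mathcal V_h$. Equivalence of norms and Lemma 2 give $\mathbb E[\ell(c_t)^2\mid p_{<t-h}]\ge c'_h\|\ell\|^2$.

Regard $c_t$ as a vector in $\mathcal V_h$. The matrices $c_tc_t^\top-\mathbb E[c_tc_t^\top\mid p_{<t-h}]$ are bounded and centered. They are uncorrelated when their indices differ by more than $h$. By Chebyshev's inequality, their average is bounded as a quadratic form by $\frac12c'_h\|\ell\|^2$, except with probability $C_h/L$. In that case the empirical average of $\ell(c_t)^2$ is at least half the average of its conditional expectations. This proves (15).

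By duality,

$$\|\omega(F;p)\|_2^2=\sup_{\ell\ne0}\frac{\ell(F)^2}{\sum_t\ell(c_t)^2}\le\frac{|F|^2}{c_0L}.$$

Cauchy–Schwarz gives the first bound in (16). The formula $\omega_t=c_t^\top(\sum_uc_uc_u^\top)^{-1}F$ gives the second. ∎

**Review.** A step with $p_{t-2}=0$ would erase the memory of every hidden node. The schedule need not come near zero, because the weights extrapolate to that step from the values that do occur. The first bound in (16) does not depend on $h$, so the truncation error can be made arbitrarily small.

### A.4 Proof of Theorem 1

**Parameters.** We choose the parameters in the following order.

1. Put $\theta=\varepsilon/(8(K+6))$, and take $G$ from Theorem 2 applied with $\theta^2/6$.
2. Choose a small $\tau>0$. Constants in $O(\tau)$ may depend on $G$, but not on later choices.
3. Choose $h\ge2$ with $\rho^h\le\tau$.
4. Choose $L$ large, and then $\zeta\le\tau$ small, as required below.
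5. Take $\delta,d,H$ from Theorem 2, and finally take $M$ large.

Let $B$ be the number of windows, so that $T_p/(2L)\le B\le T_p/L$. A *readout* $\iota$ is one of the $n^2$ matrix entries or the normalized trace.

**Accuracy within windows.** By Theorem 2, Lemma 6 and Markov's inequality, except with probability $2\theta$, at most $\theta B$ windows are not decoded and at most $\theta B$ are not regular. On a regular window, define

$$\mathbf O_b(F)=\sum_t\omega_t(F;p)\,\mathbf Z_{t+1,t}.$$

These weights depend only on the true schedule. By Lemma 1(a) and (16), the conditional mean of $\mathbf O_b(F)$ is within $C\tau|F|$ of $F[\mathbf A]_S$.

Condition on the schedule. Fix a readout $\iota$ and one of the $K+3$ monomials $F\in\mathcal F$. Suppose that $\iota(\mathbf O_b(F))$ deviates from its mean by more than $\tau$ on more than $\theta B$ regular windows. Then, for some $u\in\{0,\pm1\}^B$ supported on regular windows, $\sum_bu_b\,\iota(\mathbf O_b(F))$ deviates from its mean by more than $\theta\tau B\ge\theta\tau T/(2LR)$.

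This sum is a quadratic form $\mathbf Y^\top\Omega\mathbf Y$. For an entry readout, $\Omega$ has at most $T$ nonzero entries, with at most one in each row and column. Each has magnitude at most $C_h/(LR)$. Hence

$$\|\Omega\|\le\frac{C_h}{LR},\qquad\|\Omega\|_F^2\le\frac{C_h^2T}{(LR)^2}.$$

The same bounds hold for the normalized trace, by convexity. Lemma 1(c) bounds the probability of the deviation by $2e^{-c_2T}$, where $c_2$ depends on $h,\theta,\tau$ but not on $L$. Take $L\ge2\log3/c_2$, so that $3^B\le e^{c_2T/2}$. A union bound over $u,\iota,F$ gives total probability at most $Cn^2e^{-c_2T/2}$.

Lemma 1(c) also gives $\sum_t\mathbf Y_t(i)^2\le CT$ for all $i\in S$, except with probability $2ne^{-cT}$. Then, for each readout, all but $\theta B$ windows satisfy

$$\sum_{t\text{ in the window}}|\iota(\mathbf Z_{t+1,t})|\le CL/\theta. \tag{17}$$

Since $T\ge M\log n$, the failure probabilities sum to at most $\varepsilon$ for large $M$. The rest of the proof is deterministic.

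Consider a regular, decoded window, with affine map $\varphi_b$. Substitution by $\varphi_b$ does not change the solutions of the linear system in Step 2, so

$$\omega(F;p')=\omega(F\circ\varphi_b;\ p'\circ\varphi_b).$$

The regular schedules form a compact subset of $\mathcal D^L$. On a neighborhood of this set, the $c_t$ span $\mathcal V_h$ and the weights are continuous in the schedule. For small $\zeta$, therefore,

$$\|\omega(F;p')-\omega(F\circ\varphi_b;p)\|_\infty\le\theta\tau\,|F\circ\varphi_b|/L .$$

This comparison is deterministic, so the dependence of $p'$ and $\varphi_b$ on the noise does not matter. Together with (17), it shows that for each readout $\iota$, all but $(K+6)\theta B=\varepsilon B/8$ windows are decoded and satisfy

$$\big|\iota(\mathbf E_b(F))-\iota\big((F\circ\varphi_b)[\mathbf A]_S\big)\big|\le C\tau\,|F\circ\varphi_b|\qquad\text{for all }F\in\mathcal F. \tag{18}$$

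Call these windows *good for $\iota$*. More than half of the windows are good for any three given readouts.

**Scale and shift.** Let $s_b$ be the sign of the slope of $\varphi_b$. By (3), the standardizer of $F\mapsto\mu(F\circ\varphi_b)$ is $s_b\,\chi\circ\varphi_b^{-1}$. For this functional, the two denominators in (3) are at least $\gamma$ and $\sqrt\gamma/G$. On a window that is good for the trace, (18) therefore gives

$$\chi_b\circ\varphi_b=s_b\chi+O(\tau).$$

Put $\mathbf B_k=\big(\chi(\mathbf A)^k\mathbf Q\big)_S$ and expand $p_t=\sum_ka_{t,k}\chi^k$. The coefficients $a_{t,k}$ and the entries of $\mathbf B_k$ are bounded by $C$. On such a window, $|p'_t\circ\varphi_b-p_t|\le\tau$ implies

$$a'_{t,k}=s_b^k\,a_{t,k}+O(\tau). \tag{19}$$

If the window is also good for the entry $(i,j)$, then

$$\big|(\mathbf B_{b,k})_{ij}-s_b^k(\mathbf B_k)_{ij}\big|\le\tau_1\qquad(0\le k\le K), \tag{20}$$

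for a fixed $\tau_1=O(\tau)$.

**Signs.** By (20), the median of $|(\mathbf B_{b,k})_{ij}|$ is within $\tau_1$ of $|(\mathbf B_k)_{ij}|$. Let $r$ be the value of $(\mathbf B_k)_{ij}$ at the reference triple. There are two cases.

- If $|r|>\tau_1$, put $s=\operatorname{sign}r$. Then $\hat s_b=ss_b$ on every window that is good for the trace and for the reference entry.
- If $|r|\le\tau_1$, the choice of the reference implies $\|\mathbf B_k\|_{\max}\le3\tau_1$ for every odd $k$. Put $s=1$. The signs now affect only terms of size $O(\tau)$.

In both cases, taking medians in (20) gives $\|\hat{\mathbf B}_k-s^k\mathbf B_k\|_{\max}=O(\tau)$ for all $k$. Since $\mathbf Q$ is diagonal, $\mathbf B_k=(\chi(\mathbf A)^k)_S\,\mathbf Q_S$, and $\mathbf Q_S\succeq\gamma\mathbf I$. Hence

$$\big\|\hat{\mathbf B}_k\hat{\mathbf Q}^{-1}-s^k(\chi(\mathbf A)^k)_S\big\|_{\max}=O(\tau).$$

For small $\tau$, the case $k=1$ is (8).

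On every window that is good for the trace and for the reference entry, (7) and (19) give $\|\hat{\mathbf W}^{(t)}-\mathbf W_S^{(t)}\|_{\max}=O(\tau)\le\varepsilon$. The other windows and the discarded remainder contain at most $\varepsilon T_p/4+H\le\varepsilon T_p$ times. ∎

### A.5 Proofs of Corollary 1 and Proposition 1

**Proof of Corollary 1.** Since $\|\mathbf A\|\le1$, each row has at most $w^{-2}$ nonzero entries. For large $N$, strong connectivity then gives, for each node $i$ and each $k\le2K$, a node $j_k$ whose shortest path to $i$ has length exactly $k$.

We have $(\mathbf A^l)_{ij_k}=0$ for $l<k$, and $(\mathbf A^k)_{ij_k}\ge w^k$. All these entries are at most 1. So the map $f\mapsto(f(\mathbf A)_{ij_k})_{k\le2K}$ is triangular, with an inverse bounded in terms of $K$ and $w$. This proves (A3), after decreasing $\gamma$ by a factor depending on $K$ and $w$.

Apply Theorem 1 with accuracy $\varepsilon_1<\min\{w/2,\varepsilon\}$. Since $\alpha\le1$, a pair $i\ne j$ carries the edge $j\to i$ exactly when $|\hat{\mathbf A}_{ij}|>w/2$.

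Each row of $\mathbf W^{(t)}$ has at most $D=(K+1)w^{-2K}$ nonzero entries. Set to zero the entries of $\hat{\mathbf W}^{(t)}$ of magnitude at most $\varepsilon_1$. Then project onto the Frobenius ball of radius $\sqrt n$, which contains $\mathbf W_S^{(t)}$. The squared error is at most $4D\varepsilon_1^2n$ at the accurate times, and at most $4n$ at the others. The average is at most $(4D\varepsilon_1^2+4\varepsilon_1)n$, which is at most $\varepsilon n$ for small $\varepsilon_1$. ∎

**Proof of Proposition 1.** (a) Take $K=1$, $S=\{1,2\}$, no measurement noise, and $a=1/4$. We specify the weights of $\mathbf W=\mathbf A/2$.

The first model has edges $3\to1$, $3\to4$ and $4\to2$ of weight $a$, and $\mathbf Q=\mathbf I/2$. The second has an edge $3\to1$ of weight $a$ and an edge $1\to2$ of weight $\tilde a=a^3/(1+a^2)$. Its noise variances are

$$\mathbf Q_{11}=\mathbf Q_{33}=\tfrac12,\qquad\mathbf Q_{22}=\tfrac12\big(1+a^2+a^4-\tilde a^2(1+a^2)\big).$$

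In both models, from time 2 on, the sensors are white Gaussian sequences with variances $(1+a^2)/2$ and $(1+a^2+a^4)/2$. Their only nonzero cross-covariance is $\mathbb E[\mathbf Y_{t+1}(2)\mathbf Y_t(1)]=a^3/2$. So the laws agree. Assumption (A1) is immediate. Sensor 2 has a node at distance 2 in both models, so the triangular argument above gives (A3).

(b) Take $N=n$ and $\mathbf Q=\mathbf I$. Let $\mathbf A_0$ be the directed $n$-cycle with weights $1/2$. Form $\mathbf A_1,\dots,\mathbf A_n$ by adding to $\mathbf A_0$ one of $n$ distinct non-loop edges of weight $1/2$. Telescoping gives $\|p_t(\mathbf A_i)-p_t(\mathbf A_0)\|_F\le K$.

Given the schedule, $\operatorname{Cov}(\mathbf X_t)\preceq(1-\rho^2)^{-1}\mathbf I$. The Kullback–Leibler divergence of the trajectory under $\mathbf A_i$ from that under $\mathbf A_0$ is therefore

$$\frac12\sum_{t<T}\mathbb E\big\|(p_t(\mathbf A_i)-p_t(\mathbf A_0))\mathbf X_t\big\|_2^2\le\frac{K^2T}{2(1-\rho^2)}.$$

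This bounds the mutual information between a uniform index $i$ and the data. By Fano's inequality [5], success with probability $1/2$ requires that information to be at least $\frac12\log n-\log2$. Hence $T\ge c\log n$ for large $n$. ∎
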